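\documentclass[a4paper,oneside,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{Mixing times of asymmetric numeral systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the state of a stream asymmetric numeral system converges in distribution. For almost every memoryless source on $m$ symbols, all tables of bounded discrepancy and size $M\to\infty$ have relaxation time and mixing time $M^{2/m}$, up to logarithmic factors. For rational probabilities whose ratios are not all rational powers of the output base, an explicit Diophantine function gives the mixing time to the same precision. We also prove that large tables of bounded discrepancy have a unique invariant measure, which follows Duda's $1/x$ law at every state. This holds for almost every source, and for every rational source whose probabilities are not all rational powers of the base.
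\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Duda's asymmetric numeral systems \cite{Dud09,Dud13} are entropy coders whose entire memory is one integer. In the stream variant, which is the one used in practice, this state is confined to an interval
\[
\cI=\{M,M+1,\dots,BM-1\},
\]
and surplus digits in base $B\ge2$ are sent to the output. When the symbols come from a memoryless source, the state is a Markov chain on $\cI$. The usual way of computing compression rates and of tuning tables rests on three expectations about this chain:
\begin{enumerate}[label=(\roman*)]
\item it has only one invariant probability measure;
\item this measure gives the state $x$ a weight roughly proportional to $1/x$;
\item the distribution of the state approaches this measure reasonably quickly.
\end{enumerate}

The first expectation can fail, see \cite[\S6.1]{Dud09}, and Fujisaki \cite{Fuj20} investigated irreducibility for binary systems. The second is a heuristic of Duda \cite{Dud09,Dud13}. Approximations of this shape and their convergence were studied by Yokoo \cite{Yok16}, and they are used in the recent work of Yamamoto--Iwata \cite{YI26}. The third was examined by Steiner--De Vita--Bezati \cite{SDB25}. They constructed tables of discrepancy at most one, a property that goes back to Tijdeman's chairman assignments \cite{Tij80}, and compared them with the tables of Duda and of Dub\'e--Yokoo \cite{DY19}. One of their criteria is the second largest eigenvalue of the chain, which they computed numerically \cite[\S5.3]{SDB25}. We know of no earlier theorem on the order of this eigenvalue, nor of an estimate in (ii) with a power-saving relative error at every state.

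In this paper, we address all three points for arbitrary tables of bounded discrepancy. Let $f$ be an everywhere positive probability measure on a set $\cS$ of $m\ge2$ symbols. A \emph{table} consists of positive integers $M_s$, $s\in\cS$, with sum $M$, and an allocation $A:\cI\to\cS$ that takes each value $s$ exactly $(B-1)M_s$ times. Put
\begin{equation}\label{eq:rank}
r_s(x)=M_s+\bigl|\{z\in\cI \mid z<x,\ A[z]=s\}\bigr|,\qquad M\le x\le BM.
\end{equation}
The \emph{discrepancy} of the table is $\max_{s,x}|r_s(x)-f(s)x|$. To encode $s$ from the state $x$, one finds the $\ell\ge0$ with $M_s\le\lfloor x/B^{\ell}\rfloor<BM_s$, emits the last $\ell$ digits of $x$, and moves to the unique $z\in\cI$ with
\begin{equation}\label{eq:encoder}
A[z]=s\quad\text{and}\quad r_s(z)=\lfloor x/B^{\ell}\rfloor .
\end{equation}
Let $P$ be the transition matrix obtained by drawing $s$ from $f$. We list its eigenvalues with multiplicity as $1=\lambda_1\ge|\lambda_2|\ge\cdots$. The \emph{relaxation time} and the \emph{mixing time} are
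\[
\trel=\frac1{\log(1/|\lambda_2|)},\qquad
\tmix=\min\Bigl\{t \Bigm| \max_{x,x'\in\cI}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{\rm TV}\le\tfrac12\Bigr\}.
\]

Throughout, the table has discrepancy at most a fixed number $D$, and $M$ is sufficiently large in terms of $f$, $B$ and $D$. Constants implied by $O$ and $\ll$, as well as positive constants $c$, depend only on these three parameters. In particular, they do not depend on the table.

\begin{theorem}\label{thm:generic}
For Lebesgue-almost every $f$ on $m\ge2$ symbols, every $D$, and all large $M$, every table of discrepancy at most $D$ satisfies
\[
\frac{M^{2/m}}{(\log M)^2}\ll\trel\ll\tmix\ll M^{2/m}(\log M)^{2m+17}.
\]
\end{theorem}

Thus the exponent is set by the number of symbols, and no choice among tables of bounded discrepancy can change it. For an individual source, the answer depends on the arithmetic of the numbers
\[
\alpha_s=-\log_Bf(s).
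\]
Write $\|\cdot\|$ for the distance to the nearest integer. We call $\beta\in\R$ \emph{Diophantine} if it is neither rational nor a Liouville number, that is, if $\inf_{k\ge1}k^{\omega}\|k\beta\|>0$ for some $\omega$. With $k$ running over the positive integers, define
\begin{equation}\label{eq:tau}
\delta(k)=\max_{s,s'\in\cS}\|k(\alpha_s-\alpha_{s'})\|,\qquad
\tau=\max_{k\ge1}\Bigl(\delta(k)^2+\frac{k^2}{M^2}\Bigr)^{-1}.
\end{equation}

\begin{theorem}\label{thm:mixing}
Suppose that some difference $\alpha_s-\alpha_{s'}$ is Diophantine. Then, for all large $M$, every table of discrepancy at most $D$ satisfies
\[
\frac{\tau}{\log M}\ll\tmix\ll\tau(\log M)^{2m+15}.
\]
The lower bound holds for every $f$.
\end{theorem}

The invariant measure is controlled by the companion quantity
\begin{equation}\label{eq:sigma}
\sigma=\max_{k\ge1}\Bigl(\max_{s\in\cS}\|k\alpha_s\|^2+\frac{k^2}{M^2}\Bigr)^{-1}.
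\end{equation}

\begin{theorem}\label{thm:law}
Suppose that some $\alpha_s$ is Diophantine. Then, for all large $M$, every table of discrepancy at most $D$ has a unique invariant probability measure $\pi$, and
\[
\pi(x)=\log_B\Bigl(1+\frac1x\Bigr)\biggl(1+O\Bigl(\frac{\sigma^{1/2}(\log M)^{2m+13}}{M}\Bigr)\biggr)\qquad\text{for every }x\in\cI.
\]
The relative error is $O(M^{-c})$. For almost every $f$, it is $O_\varepsilon(M^{-m/(m+1)+\varepsilon})$ for each $\varepsilon>0$.
\end{theorem}

Some hypothesis on $f$ is necessary here. If $B=2$, $f=(\frac12,\frac12)$ and $M_s=M/2$, then the uniform measure is invariant for every allocation.

Our last theorem concerns rational probabilities, which is the setting of the experiments in \cite{SDB25}. Let $\rho\le m-1$ be the dimension of the $\Q$-span of the differences $\alpha_s-\alpha_{s'}$ in $\R/\Q$.

\begin{theorem}\label{thm:rational}
Let $f$ take rational values. For all large $M$ and every table of discrepancy at most $D$, the following hold.
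\begin{enumerate}[label=(\roman*)]
\item Unless every $f(s)$ is a rational power of $B$, the invariant measure is unique and satisfies $\pi(x)=\log_B(1+1/x)(1+O(M^{-c}))$ for all $x\in\cI$.
\item If $\rho\ge1$, then $\tmix$ obeys the bounds of Theorem \ref{thm:mixing}, and $M^{2/(\rho+1)}\ll\tau\ll M^{2-c}$.
\item If the entropy $H=\sum_sf(s)\alpha_s$ is irrational, then $\trel\gg M^{c}$.
\end{enumerate}
\end{theorem}

\subsection{Method}

On a logarithmic scale, $\cI$ is a circle, and encoding $s$ rotates it by $\alpha_s$ up to a rounding error $O(1/M)$. After $t$ symbols, there are about $t^{(m-1)/2}$ likely rotations. If the rounding errors behaved like independent noise, each rotation would be smeared over $t^{1/2}$ states. The circle would then be covered once $t^{m/2}\approx M$, which explains the exponent in Theorem \ref{thm:generic}. The influence of Diophantine approximation on mixing is familiar from random walks on the circle \cite{HS04} and from the overlapping-cycles shuffle \cite{APW08}.

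The difficulty is that the rounding errors are deterministic, and that we know nothing about the table beyond its discrepancy. We first pass to a dual chain in the sense of Siegmund \cite{Sie76}, for which the errors form a martingale. We then show that the gap between two nearby dual states has to fluctuate, whatever the table. Otherwise, it would yield a harmonic function with an integrality property, and we exclude such functions by a descent. This allows us to couple two copies of the dual chain. Finally, since $P$ need not be reversible, slow mixing does not by itself produce a large eigenvalue. We obtain one from a power of $P$ with small trace.

\subsection{Overview}
Section \ref{sec:ans} sets up the duality, and \S\ref{sec:integrality} contains the descent. The upper bounds are proved in \S\ref{sec:coupling} and the lower bounds in \S\ref{sec:eigenvalues}. In \S\ref{sec:diophantine}, we estimate $\tau$ and $\sigma$ and complete the proofs. Examples and open questions follow in \S\ref{sec:discussion}.

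\section{Asymmetric numeral systems}\label{sec:ans}

\subsection{Preliminaries}

Our hypothesis covers the standard tables. Suppose that an allocation of $\Z_{\ge0}$ has period $Q$ and densities $f$, and that $Q\mid M$. With $M_s=Mf(s)$, the number $r_s(x)$ counts the occurrences of $s$ before the index $x$, and \eqref{eq:encoder} is the stream encoder of \cite[\S2.3]{SDB25}. The discrepancy is at most $Q$ for every $M$, and it is at most $1$ for the algorithms of \cite{SDB25}. For arbitrary real $f$, one may choose $M_s$ with $|M_s-Mf(s)|<1$ and apply those algorithms to the densities $M_s/M$. The discrepancy with respect to $f$ is then at most $B+1$.

For a stochastic matrix $L$, let $d(L)$ be the largest total variation distance between two of its rows. For a function $g$, let $\osc g=\max_{x,x'}|g(x)-g(x')|$. We use the standard inequalities
\[
d(LL')\le d(L)d(L'),\qquad \osc(Lg)\le d(L)\osc g,
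\]
see \cite[Chapter 4]{LP17}. The operator $P$ acts on functions modulo constants with eigenvalues $\lambda_2,\lambda_3,\dots$, and $\osc$ is a norm on this quotient. Hence $|\lambda_2|^t\le d(P^t)$, and
\begin{equation}\label{eq:rel-mix}
\trel\le\tmix/\log2.
\end{equation}

Splitting the range of $k$ in \eqref{eq:tau} at $M^{1/(1+\omega)}$ shows that
\begin{equation}\label{eq:omega}
\delta(k)\gg k^{-\omega}\text{ for all }k\ge1\quad\Longrightarrow\quad\tau\ll M^{2\omega/(1+\omega)}.
\end{equation}
The same implication holds for $\max_s\|k\alpha_s\|$ and $\sigma$. In particular, $\tau\ll M^{2-c}$ under the hypothesis of Theorem \ref{thm:mixing}, and $\sigma\ll M^{2-c}$ under that of Theorem \ref{thm:law}.

\subsection{Duality}

Consider the set of floating-point numbers
\[
\Lambda=\{B^jx\mid j\in\Z,\ x\in\cI\}.
\]
We call $x$ the \emph{mantissa} of $y=B^jx$ and write $y^+=B^j(x+1)$ for the successor of $y$ in $\Lambda$. Functions on $\cI$ are identified with functions on $\Lambda$ that are invariant under multiplication by $B$. Note that
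\begin{equation}\label{eq:grid}
y\in\Lambda\text{ and }y\ge B^jM\quad\Longrightarrow\quad y\in B^j\Z.
\end{equation}

Every positive integer below $BM$ lies in $\Lambda$, and $r_s(BM)=Br_s(M)$. Therefore, the rule $r_s(B^jx)=B^jr_s(x)$ extends \eqref{eq:rank} to a non-decreasing map $r_s:\Lambda\to\Lambda$. For all $y\in\Lambda$, we have
\begin{equation}\label{eq:split}
\sum_{s\in\cS}r_s(y)=y,\qquad |r_s(y)-f(s)y|\le\frac{Dy}{M}.
\end{equation}
These maps subdivide a range of length $y$ in the manner of a finite-precision arithmetic coder. Define
\[
G_s(x)=\max\{z\in\Lambda\mid r_s(z)\le x\},\qquad x\in\Lambda.
\]
Then $G_s(Bx)=BG_s(x)$, and $z\le G_s(x)$ holds if and only if $r_s(z)\le x$. With $x$, $z$ and $\ell$ as in \eqref{eq:encoder}, we have $B^\ell r_s(z)\le x<B^\ell r_s(z+1)$. Hence $G_s(x)=B^\ell z$, so the mantissa of $G_s(x)$ is the next state of the encoder.

Let $s_1,s_2,\dots$ be independent symbols with law $f$, and put
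\[
G_t=G_{s_t}\circ\dots\circ G_{s_1},\qquad
R_t=r_{s_t}\circ\dots\circ r_{s_1},\qquad
\widetilde R_t=r_{s_1}\circ\dots\circ r_{s_t}.
\]
For fixed $t$, the random maps $R_t$ and $\widetilde R_t$ have the same law. Iterating the above equivalence gives
\begin{equation}\label{eq:adjoint}
G_t(x)=z\quad\Longleftrightarrow\quad\widetilde R_t(z)\le x<\widetilde R_t(z^+).
\end{equation}
The mantissa of $R_t(y)$ is a Markov chain on $\cI$. We call it the \emph{dual chain} and denote its transition matrix by $K$.

\begin{proposition}\label{prop:duality}
Let $h_x(y)=\lceil\log_B(y/x)\rceil$. For $x,y\in\cI$ and $t\ge0$, we have
\begin{equation}\label{eq:duality}
P^t(x,y)=\E\bigl[h_x(R_t(y+1))-h_x(R_t(y))\bigr].
\end{equation}
Consequently, $d(P^t)\le BM\,d(K^t)$.
\end{proposition}

\begin{proof}
Sum \eqref{eq:adjoint} over $z=B^jy$, $j\in\Z$. This shows that $P^t(x,y)$ is the expected number of integers $j$ with $\widetilde R_t(y)\le B^{-j}x<\widetilde R_t(y+1)$, which is \eqref{eq:duality}. For $x<x'$ in $\cI$, the function $g=h_x-h_{x'}$ is invariant under multiplication by $B$ and takes values in $\{0,1\}$. Thus,
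\[
|P^t(x,y)-P^t(x',y)|=|K^tg(y+1)-K^tg(y)|\le d(K^t),
\]
and it remains to sum over $y$.
\end{proof}

\subsection{Rounding errors}

By \eqref{eq:split}, the ratios $r_s(y)/(f(s)y)$ are $1+O(1/M)$, and their mean with respect to $f$ is exactly $1$. Hence
\begin{equation}\label{eq:kappa}
\kappa(y):=-\sum_{s\in\cS}f(s)\log_B\frac{r_s(y)}{f(s)y}=O(M^{-2}).
\end{equation}
Let $\xi_t\in\Z_{\ge0}^{\cS}$ count the occurrences of each symbol among $s_1,\dots,s_t$. It follows that
\begin{equation}\label{eq:decomposition}
\log_BR_t(y)=\log_By-\alpha\cdot\xi_t+Y_t(y)-\sum_{i<t}\kappa(R_i(y)),
\end{equation}
where $Y_t(y)$ is a martingale that starts at $0$ and has increments $O(1/M)$.

\begin{proposition}\label{prop:concentration}
Let $1\le t\le M^2$. With probability at least $1-M^{-2}$, we have
\[
\log_BG_t(x)=\log_Bx+\alpha\cdot\xi_t+O\Bigl(\frac{\sqrt{t\log M}}{M}\Bigr)\qquad\text{for all }x\in\Lambda.
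\]
\end{proposition}

\begin{proof}
The last sum in \eqref{eq:decomposition} is $O(t/M^2)=O(\sqrt t/M)$. Apply the Azuma--Hoeffding inequality to $Y_t(y)$ and take a union bound over the mantissas. With the stated probability,
\[
\log_B\widetilde R_t(y)=\log_By-\alpha\cdot\xi_t+O\bigl(\sqrt{t\log M}/M\bigr)\qquad\text{for all }y\in\Lambda.
\]
Insert this into \eqref{eq:adjoint} with $y=z$ and $y=z^+$, and use $z^+/z\le1+1/M$.
\end{proof}

\section{Integrality}\label{sec:integrality}

This section does not involve tables. We show that a function which is harmonic for the walk $\xi_t$, and which satisfies an integrality condition modelled on \eqref{eq:grid}, has to vanish or be exponentially large. The argument is in the spirit of P\'olya's theorem on integer-valued entire functions \cite{Pol15}: repeated differences are both integral and small. Their smallness comes from a finite form of the Choquet--Deny theorem \cite{CD60}, which we verify directly.

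For $v,v_0\in\Z_{\ge0}^{\cS}$ and an integer $N\ge0$, write $|v|=\sum_sv_s$ and
\[
\cC(v_0,N)=\{v_0+u\mid u\in\Z_{\ge0}^{\cS},\ |u|\le N\},\qquad
L(v)=B^{\alpha\cdot v-\lceil\alpha\cdot v\rceil-1}\Z.
\]
The spacing of the lattice $L(v)$ lies in $(B^{-2},B^{-1}]$. Let $e_s$ denote the unit vectors. We call $b:\cC(v_0,N)\to\R$ \emph{admissible} if $b(v)\in L(v)$ for all $v$, and
\begin{equation}\label{eq:harmonic}
b(v)=\sum_{s\in\cS}f(s)b(v+e_s)\qquad\text{whenever }|v-v_0|<N.
\end{equation}

\begin{proposition}\label{prop:rigidity}
Suppose that some $\alpha_s$ is irrational. There is a constant $C_0=C_0(f,B)$ such that every admissible function $b$ on $\cC(v_0,N)$ with $b(v_0)\ne0$ satisfies
\[
N\le C_0\log(2+\max|b|).
\]
\end{proposition}

\begin{proof}
Fix $s$ with $\alpha_s$ irrational. The multiples of $\alpha_s$ are dense modulo $1$, so we may fix an integer $i\ge1$ with
\[
\mu:=B^{\lceil i\alpha_s\rceil-i\alpha_s}\in\bigl(\tfrac54,\tfrac74\bigr).
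\]
Since $\lceil\alpha\cdot v+i\alpha_s\rceil\le\lceil\alpha\cdot v\rceil+\lceil i\alpha_s\rceil$, we have
\begin{equation}\label{eq:inclusion}
\mu L(v+ie_s)\subseteq L(v)\qquad\text{for all }v.
\end{equation}

For $n\ge i$ and $u\in\Z_{\ge0}^{\cS}$ with $|u|=n$, the multinomial formula gives
\[
\frac{\Prob(ie_s+\xi_{n-i}=u)}{\Prob(\xi_n=u)}=\frac{u_s(u_s-1)\cdots(u_s-i+1)}{n(n-1)\cdots(n-i+1)\,f(s)^i}.
\]
This ratio is bounded, and at $u=\xi_n$ it tends to $1$ in probability as $n\to\infty$. We may therefore fix $n\ge i$ such that the laws of $ie_s+\xi_{n-i}$ and $\xi_n$ have $\ell^1$-distance at most $\frac1{16}$.

Suppose that $N\ge n$ and $v\in\cC(v_0,N-n)$. By \eqref{eq:harmonic}, we have $b(v)=\E\,b(v+\xi_n)$ and $b(v+ie_s)=\E\,b(v+ie_s+\xi_{n-i})$. Hence
\begin{equation}\label{eq:gradient}
|b(v+ie_s)-b(v)|\le\tfrac1{16}\max|b|.
\end{equation}
On $\cC(v_0,N-n)$, define
\[
b_1(v)=\mu b(v+ie_s)-b(v),\qquad b_2(v)=2b(v)-\mu b(v+ie_s).
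\]
Both functions are admissible, by \eqref{eq:inclusion} and the translation invariance of \eqref{eq:harmonic}. The numbers $\mu-1$ and $2-\mu$ lie in $(0,\frac34)$, so \eqref{eq:gradient} yields
\[
\max|b_1|,\ \max|b_2|\le\bigl(\tfrac34+\tfrac{\mu}{16}\bigr)\max|b|\le\tfrac78\max|b|.
\]
As $b_1+b_2=b$, at least one of them is non-zero at $v_0$. We replace $b$ by that function and repeat the step $\lfloor N/n\rfloor$ times in total. The final value at $v_0$ is a non-zero element of $L(v_0)$. Thus $B^{-2}\le(7/8)^{\lfloor N/n\rfloor}\max|b|$, which proves the claim.
\end{proof}

\section{Coupling}\label{sec:coupling}

In this section, we assume that some $\alpha_s$ is irrational. This follows from the hypothesis of Theorem \ref{thm:mixing} as well as from that of Theorem \ref{thm:law}. We set
\[
N=\lceil C_0\log(3+B^2M)\rceil+1,\qquad T=2N^2,
\]
so that $N$ is of order $\log M$.

\subsection{Gaps}

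Let $y<y'$ be elements of $\Lambda$. Since $B^{\alpha_s}=1/f(s)$, the identity in \eqref{eq:split} says that
\[
X_t=B^{\alpha\cdot\xi_t}R_t(y)\qquad\text{and}\qquad W_t=B^{\alpha\cdot\xi_t}\bigl(R_t(y')-R_t(y)\bigr)
\]
are martingales. If $y\in\cI$ and $y'\le By$, then the inequality in \eqref{eq:split} gives
\begin{equation}\label{eq:short}
X_t=X_0+O(T),\qquad W_t=W_0+O(T)\qquad\text{for }t\le T,
\end{equation}
for every sequence of symbols.

\begin{proposition}\label{prop:variance}
If $y\in\cI$ and $y<y'\le By$, then $\E(W_T-W_0)^2\ge N^{-m}$.
\end{proposition}

\begin{proof}
For a word $w$ of length $t\le T$, let $W(w)$ be the value of $W_t$ when $s_1\cdots s_t=w$, and let $v$ be its vector of symbol counts. By \eqref{eq:short}, we have $X_t\ge M/B$, and hence
\[
R_t(y')\ge R_t(y)\ge B^{-\lceil\alpha\cdot v\rceil-1}M.
\]
It follows from \eqref{eq:grid} that $W(w)\in L(v)$.

Let $b(v)$ be a point of $L(v)$ nearest to $W_0$. Since $1\le W_0\le B^2M$, we have $0<b(v)\le B^2M+1$. Call the word $w$ \emph{calm} if $|W(w)-W_0|<\frac12B^{-2}$. In that case, $W(w)=b(v)$.

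Assume that $\E(W_T-W_0)^2<N^{-m}$. As $W_t$ is a martingale, the same bound holds at all times $t\le T$. By Chebyshev's inequality, a random word of length $t\le T$ is calm except with probability $O(N^{-m})$. Since $f$ is everywhere positive, a random word $w$ of length $t<T$ and all of its $m$ extensions $ws$ are simultaneously calm, again except with probability $O(N^{-m})$.

Let $v_0=(\lceil N^2f(s)\rceil)_{s\in\cS}$. Every $v\in\cC(v_0,N)$ satisfies $N^2\le|v|<T$ and $v_s=|v|f(s)+O(|v|^{1/2})$. Stirling's formula therefore gives
\[
\Prob(\xi_{|v|}=v)\gg|v|^{-(m-1)/2}\gg N^{1-m}.
\]
For large $M$, this exceeds the exceptional probability. So there is a word $w$ with counts $v$ that is calm together with all its extensions $ws$. The martingale identity $W(w)=\sum_sf(s)W(ws)$ now becomes \eqref{eq:harmonic} at $v$. Hence $b$ is admissible on $\cC(v_0,N)$, which contradicts Proposition \ref{prop:rigidity} and the choice of $N$.
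\end{proof}

We measure the gap in a scale-invariant way by
\[
Z_t=M\log\frac{R_t(y')}{R_t(y)}\ge0.
\]
Once $Z_t$ vanishes, it remains zero. The next proposition says that it does so almost as quickly as a simple random walk.

\begin{proposition}\label{prop:gap}
For all $y\le y'$ in $\Lambda$ and $1\le t\le M^2$, we have
\[
\Prob(Z_t>0)\ll\frac{N^{m+6}Z_0}{\sqrt t}.
\]
\end{proposition}

\begin{proof}
We may assume that $y<y'$, in which case $Z_0\gg1$. Put $\ell=\sqrt t/N^{m+3}$, so that $\ell\le M/N^{m+3}$. The claim is trivial if $\ell<N^3$ or $Z_0>\ell$. We thus assume $\ell\ge N^3$ and $0<Z_0\le\ell$.

We first consider one block of $T$ symbols. After scaling by a power of $B$, we have $y\in\cI$, $y'\le By$ and $W_0=O(\ell)$. By \eqref{eq:kappa} and \eqref{eq:decomposition},
\begin{equation}\label{eq:Z-drift}
Z_T-Z_0=O(T),\qquad \E(Z_T-Z_0)=O(T/M).
\end{equation}
Moreover, $Z_T=M\log(1+W_T/X_T)$, and likewise at time $0$. In the range allowed by \eqref{eq:short}, the derivative of $M\log(1+W/X)$ with respect to $W$ is $\gg1$, and its derivative with respect to $X$ is $O(\ell/M)$. Therefore,
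\[
|Z_T-Z_0|\ge c|W_T-W_0|-O(T\ell/M).
\]
Since $T\ell/M\ll N^{-m-1}$, Proposition \ref{prop:variance} gives $\E(Z_T-Z_0)^2\gg N^{-m}$. For $\psi(z)=z(2\ell-z)$, we deduce from \eqref{eq:Z-drift} that
\[
\E\psi(Z_T)-\psi(Z_0)=2(\ell-Z_0)\E(Z_T-Z_0)-\E(Z_T-Z_0)^2\le-cN^{-m}.
\]
This holds for every starting pair with $0<Z_0\le\ell$.

Let $J$ be the first index $j$ with $Z_{jT}\notin(0,\ell]$. As $\ell\ge N^3$, \eqref{eq:Z-drift} shows that $Z_{jT}\le\frac32\ell$ for all $j\le J$. The function $\psi$ is non-negative on $[0,\frac32\ell]$ and at least $\frac34\ell^2$ on $[\ell,\frac32\ell]$. The Markov property and optional stopping now give
\[
cN^{-m}\E J+\tfrac34\ell^2\,\Prob(Z_{JT}>\ell)\le\psi(Z_0)\le2\ell Z_0.
\]
Consequently,
\[
\Prob(Z_t>0)\le\Prob(Z_{JT}>\ell)+\Prob(JT>t)\ll\frac{Z_0}{\ell}+\frac{N^{m+2}\ell Z_0}{t}\ll\frac{N^{m+3}Z_0}{\sqrt t}.\qedhere
\]
\end{proof}

\subsection{Contraction}

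To couple two distant dual states, we first feed them different words, chosen so that the states end up close to each other. We then feed them the same word.

\begin{proposition}\label{prop:contraction}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If some $\alpha_s-\alpha_{s'}$ is Diophantine, then $d(K^n)\le\frac12$ for some $n\ll\tau(\log M)^{2m+14}$.
\item If some $\alpha_s$ is Diophantine, then $d(\widetilde K)\le\frac12$ for a convex combination $\widetilde K$ of $K^0,\dots,K^n$, where $1\le n\ll\sigma(\log M)^{2m+14}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with (i). For a large constant $C$, let
\[
t=\lceil C\tau\log M\rceil,\qquad t'=\lceil t(\log M)^{2m+13}\rceil.
\]
By \eqref{eq:omega}, we have $t+t'\le M^2$. The function $\varphi(k)=\sum_sf(s)e^{2\pi ik\alpha_s}$ satisfies
\begin{equation}\label{eq:phi}
1-|\varphi(k)|^2=\sum_{s,s'}f(s)f(s')\bigl(1-\cos(2\pi k(\alpha_s-\alpha_{s'}))\bigr)\gg\delta(k)^2.
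\end{equation}
Let $\zeta$ be an independent centred Gaussian of variance $t/M^2$. For $k\ne0$, the $k$-th Fourier coefficient of the law of $\alpha\cdot\xi_t+\zeta$ modulo $1$ has absolute value
\[
|\varphi(k)|^te^{-2\pi^2k^2t/M^2}\le e^{-ct/\tau}e^{-k^2/M^2}.
\]
The sum of these bounds is $O(Me^{-ct/\tau})$, which is at most $\frac1{10}$ if $C$ is large. Thus, this law is within total variation distance $\frac1{20}$ of the uniform one.

Given $y,y'\in\cI$, we may therefore couple two copies of $(s_1,\dots,s_t,\zeta)$, the second marked by primes, such that
\[
\log_By-\alpha\cdot\xi_t-\zeta\equiv\log_By'-\alpha\cdot\xi_t'-\zeta'\pmod1
\]
with probability at least $\frac9{10}$. By \eqref{eq:decomposition}, the left-hand side differs from $\log_BR_t(y)$ by a random variable with second moment $O(t/M^2)$. The same is true of the right-hand side and $\log_BR_t'(y')$. Chebyshev's inequality shows that, with probability at least $\frac34$,
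\[
\|\log_BR_t(y)-\log_BR'_t(y')\|\ll\sqrt t/M.
\]
On this event, after multiplying one of the two points by a power of $B$ and ordering them, we have a pair with $Z_0\ll\sqrt t$. Now apply the same $t'$ fresh symbols to both copies. By Proposition \ref{prop:gap}, such a pair fails to meet with probability
\[
O\bigl(N^{m+6}\sqrt{t/t'}\bigr)=O\bigl((\log M)^{-1/2}\bigr),
\]
which is at most $\frac14$. The two mantissas therefore agree with probability at least $\frac9{16}$, and $d(K^{t+t'})\le\frac12$.

For (ii), define $t$ and $t'$ with $\sigma$ in place of $\tau$. During the first $t$ steps, use the lazy chain $\frac12(K^0+K)$. This amounts to adding a symbol of probability $\frac12$ that acts as the identity and rotates by $0$. The martingale increments and the drift in \eqref{eq:decomposition} obey the same bounds as before. The lower bound in \eqref{eq:phi} may now be taken to be $\max_s\|k\alpha_s\|^2$. The same argument then gives $d(\widetilde K)\le\frac12$ for $\widetilde K=2^{-t}(K^0+K)^tK^{t'}$.
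\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:mixing}]
Take $n$ as in Proposition \ref{prop:contraction}(i) and $j=\lceil\log_2(2BM)\rceil$. Proposition \ref{prop:duality} gives $d(P^{jn})\le BM\,2^{-j}\le\frac12$.
\end{proof}

\subsection{The invariant measure}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Let $\pi$ be any invariant probability measure. On $\Lambda$, define
\[
F=\sum_{x\in\cI}\pi(x)h_x,\qquad u=F-\log_B.
\]
As $F(By)=F(y)+1$, we may regard $u$ as a function on $\cI$. Averaging \eqref{eq:duality} against $\pi$ for $t=0$ and $t=1$ gives
\[
F(y+1)-F(y)=\pi(y)=\sum_sf(s)\bigl(F(r_s(y+1))-F(r_s(y))\bigr),\qquad y\in\cI.
\]
Hence $F(y)-\sum_sf(s)F(r_s(y))$ does not depend on $y$. By \eqref{eq:kappa}, this means that
\begin{equation}\label{eq:poisson}
u-Ku+\kappa\quad\text{is constant.}
\end{equation}
Take $\widetilde K$ and $n\le M^2$ from Proposition \ref{prop:contraction}(ii). For any function $g$, telescoping gives $\osc(g-\widetilde Kg)\le n\osc(g-Kg)$. Since $\osc(\widetilde Kg)\le\frac12\osc g$, it follows that
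\begin{equation}\label{eq:osc}
\osc g\le2n\osc(g-Kg).
\end{equation}
If $u'$ comes from a second invariant measure, then \eqref{eq:poisson} and \eqref{eq:osc} show that $u-u'$ is constant. This proves uniqueness. They also show that $\osc u\ll n/M^2$.

Now fix $x\in\cI$ and consider the pair $(x,x+1)$, for which $Z_0\le1$. Write $u=\sum_{j<n}K^j(u-Ku)+K^nu$ and drive both points by the same symbols. By \eqref{eq:poisson} and Proposition \ref{prop:gap},
\[
|u(x+1)-u(x)|\le\osc\kappa\sum_{j<n}\Prob(Z_j>0)+\osc u\cdot\Prob(Z_n>0)\ll\frac{N^{m+6}\sqrt n}{M^2}.
\]
The left-hand side equals $|\pi(x)-\log_B(1+1/x)|$, and $\log_B(1+1/x)\gg1/M$. Inserting the bound for $n$ yields the stated estimate, and the relative error is $O(M^{-c})$ by \eqref{eq:omega}. The bound for almost every $f$ follows from Proposition \ref{prop:metric} below.
\end{proof}

\section{Eigenvalues}\label{sec:eigenvalues}

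We turn to lower bounds, for which $f$ may be arbitrary. The following observation converts the absence of returns into a large eigenvalue.

\begin{lemma}\label{lem:trace}
Suppose that $P^t(x,x)\le2M^{-2}$ for all $x\in\cI$. Then $\trel\ge t/\log(2BM)$.
\end{lemma}

\begin{proof}
We have $1+\sum_{j\ge2}\lambda_j^t=\tr P^t\le2B/M\le\frac12$. Hence $BM|\lambda_2|^t\ge\frac12$.
\end{proof}

\begin{proposition}\label{prop:lower}
There is a constant $c_0\in(0,1]$ with the following property. Let $k\ge1$ be an integer, let $\gamma\ge\delta(k)^2+k^2/M^2$, and suppose that $t_1:=c_0/(\gamma\log M)\ge8$. Then $\tmix>\lfloor t_1\rfloor$. If, in addition,
\begin{equation}\label{eq:nonresonant}
\max_{s\in\cS}\|k\alpha_s\|\ge2\delta(k)+\frac1{t_1},
\end{equation}
then $\trel\gg t_1/\log M$.
\end{proposition}

\begin{proof}
Fix a symbol $s_0$. Choose real numbers $\theta_s\equiv k\alpha_s\pmod1$ with $|\theta_s-\theta_{s_0}|\le\delta(k)$, and put $\theta=\sum_sf(s)\theta_s$. Then $|\theta_s-\theta|\le2\delta(k)$. Modulo $1$, the number $k\alpha\cdot\xi_t-t\theta$ is thus a sum of $t$ independent centred variables bounded by $2\delta(k)$.

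Let $1\le t\le t_1$, and note that $t_1\le M^2$. Hoeffding's inequality and Proposition \ref{prop:concentration} show that, with probability at least $1-2M^{-2}$,
\begin{equation}\label{eq:phase}
\|k\log_BG_t(x)-k\log_Bx-t\theta\|\le\tfrac1{20}\qquad\text{for all }x\in\cI.
\end{equation}
Indeed, the left-hand side is $O(\sqrt{\gamma t\log M})=O(\sqrt{c_0})$, and we choose $c_0$ accordingly. Observe that \eqref{eq:phase} involves only the mantissa of $G_t(x)$.

As $x$ runs through $\cI$, the quantity $k\log_Bx$ grows by at least $\frac12$, in steps of size $O(k/M)=O((\log M)^{-1/2})$. So there are $x,x'\in\cI$ with $\|k\log_Bx-k\log_Bx'\|\ge\frac14$. By \eqref{eq:phase}, the measures $P^t(x,\cdot)$ and $P^t(x',\cdot)$ give mass at least $1-2M^{-2}$ to disjoint sets. Hence $\tmix>\lfloor t_1\rfloor$.

Now assume \eqref{eq:nonresonant}, so that $\|\theta\|\ge1/t_1$. We claim that $\|t\theta\|>\frac1{20}$ for some integer $t\in[t_1/2,t_1]$. If not, the representatives of these numbers $t\theta$ in $[-\frac1{20},\frac1{20}]$ form an arithmetic progression with difference $\pm\|\theta\|$. It has at least $t_1/2-2\ge t_1/4$ steps, and so spans a length of at least $\frac14$, a contradiction. For such a $t$, the event \eqref{eq:phase} prevents the mantissa of $G_t(x)$ from being $x$. Lemma \ref{lem:trace} completes the proof.
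\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:mixing}]
Apply Proposition \ref{prop:lower} with $\gamma=1/\tau$ and a maximising $k$ in \eqref{eq:tau}. If $t_1<8$, the bound follows from $\tmix\ge1$.
\end{proof}

\section{Diophantine approximation}\label{sec:diophantine}

We require three classical results.

\begin{enumerate}[label=(\alph*)]
\item\label{it:dirichlet} (Dirichlet.) For $\beta_1,\dots,\beta_n\in\R$ and $X\ge1$, there is an integer $1\le k\le X$ with $\max_j\|k\beta_j\|\le X^{-1/n}$.
\item\label{it:KM} (Kleinbock--Margulis \cite{KM98}.) Let $g_1,\dots,g_n$ be real analytic on a connected open subset of a Euclidean space, with $1,g_1,\dots,g_n$ linearly independent over $\R$. For almost every point $x$ and every $\varepsilon>0$, only finitely many integers $k\ge1$ satisfy $\max_j\|kg_j(x)\|\le k^{-1/n-\varepsilon}$.
\item\label{it:baker} (Baker \cite[Theorem 3.1]{Bak75}.) For positive rationals $a_1,\dots,a_n$, there is a constant $C$ such that every non-zero sum $\sum_jb_j\log a_j$ with integers $|b_j|\le X$, $X\ge2$, has absolute value at least $X^{-C}$.
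\end{enumerate}

\subsection{Almost all sources}

\begin{proposition}\label{prop:metric}
For almost every $f$, all $\alpha_s$ and all $\alpha_s-\alpha_{s'}$ with $s\ne s'$ are Diophantine. Moreover, for every $\varepsilon>0$,
\[
\tau\ll M^{2/m}(\log M)^{4/m},\qquad
\max_s\|k\alpha_s\|\gg_\varepsilon k^{-1/m-\varepsilon},\qquad
\sigma\ll_\varepsilon M^{2/(m+1)+\varepsilon}.
\]
\end{proposition}

\begin{proof}
Almost every real number is Diophantine, and the functions $\alpha_s$ and $\alpha_s-\alpha_{s'}$ have no critical points on the open simplex. This gives the first claim.

The map $f\mapsto(\alpha_s-\alpha_{s_0})_{s\ne s_0}$ is a diffeomorphism from the open simplex onto $\R^{m-1}$. The Borel--Cantelli lemma therefore gives $\delta(k)\gg(k\log^2(2k))^{-1/(m-1)}$ for almost every $f$. For $k\le M$, it follows that
\[
\delta(k)^2+\frac{k^2}{M^2}\gg(k\log^2M)^{-2/(m-1)}+\frac{(k\log^2M)^2}{(M\log^2M)^2}\ge(M\log^2M)^{-2/m}.
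\]
For $k>M$, the left-hand side exceeds $1$. This proves the bound on $\tau$.

The functions $1$ and $\alpha_s$, $s\in\cS$, are linearly independent on the simplex, as one sees by letting a single $f(s)$ tend to zero. The second bound thus follows from \ref{it:KM} and the irrationality of the $\alpha_s$. The third follows from the second by the analogue of \eqref{eq:omega} for $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $f$ be as in Proposition \ref{prop:metric}. The upper bounds follow from \eqref{eq:rel-mix} and Theorem \ref{thm:mixing}, since $4/m\le2$.

By \ref{it:dirichlet}, there is a $k\le M^{(m-1)/m}$ with $\delta(k)\le2M^{-1/m}$. We apply Proposition \ref{prop:lower} with $\gamma=5M^{-2/m}$, so that $t_1$ is of order $M^{2/m}/\log M$. The right-hand side of \eqref{eq:nonresonant} is $O(M^{-1/m})$. On the other hand, fix $\omega$ with $\frac1m<\omega<\frac1{m-1}$. Then
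\[
\max_s\|k\alpha_s\|\gg k^{-\omega}\ge M^{-\omega(m-1)/m},
\]
and $\omega(m-1)<1$. Hence \eqref{eq:nonresonant} holds for large $M$, and $\trel\gg M^{2/m}/(\log M)^2$.
\end{proof}

\subsection{Rational sources}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
By \ref{it:baker}, the base-$B$ logarithm of a positive rational is either rational or Diophantine. Thus (i) follows from Theorem \ref{thm:law}.

If $\rho\ge1$, then some $\alpha_s-\alpha_{s'}$ is Diophantine for the same reason. So Theorem \ref{thm:mixing} applies, and $\tau\ll M^{2-c}$ by \eqref{eq:omega}. Choose $\beta_1,\dots,\beta_\rho\in\R$ and an integer $q\ge1$ such that all $q(\alpha_s-\alpha_{s'})$ lie in $\Z+\sum_j\Z\beta_j$. By \ref{it:dirichlet}, there is a $k\le M^{\rho/(\rho+1)}$ with $\delta(qk)\ll M^{-1/(\rho+1)}$. Hence $\tau\gg M^{2/(\rho+1)}$, which proves (ii).

For (iii), consider the subspace $V=\{v\in\Q^{\cS}\mid\alpha\cdot v\in\Q\}$. Since $H=\alpha\cdot f$ is irrational, the rational vector $f$ has positive distance from the real span of $V$. Let $t=\lfloor M^{\eta}\rfloor$ for a small constant $\eta>0$. By Hoeffding's inequality, $\xi_t\notin V$ with probability at least $1-M^{-2}$. In that case, \ref{it:baker} gives $\|\alpha\cdot\xi_t\|\gg t^{-C}$, with $C$ independent of $\eta$. If $\eta(C+\frac12)<1$, this exceeds the error term in Proposition \ref{prop:concentration} for large $M$. Therefore $P^t(x,x)\le2M^{-2}$ for all $x\in\cI$, and Lemma \ref{lem:trace} gives the claim.
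\end{proof}

\section{Discussion}\label{sec:discussion}

The speed of convergence is essentially a property of the source. Under the hypothesis of Theorem \ref{thm:mixing}, any two tables of the same large size and bounded discrepancy have the same mixing time up to logarithmic factors. This applies to the periodic extensions of all the tables compared in \cite{SDB25}, on each of the five samples listed in \cite[\S5.1]{SDB25}. For $B=2$, factorising the symbol counts gives the following values.

\begin{center}
\medskip
\begin{tabular}{l|ccccc}
Sample & Linear & Fibonacci & Uniform random & Zipfian random & Alphabet\\\hline
$\rho$ & $3$ & $4$ & $3$ & $2$ & $11$\\
$2/(\rho+1)$ & $1/2$ & $2/5$ & $1/2$ & $2/3$ & $1/6$
\end{tabular}
\medskip
\end{center}

By Theorem \ref{thm:rational}, the last row is a lower bound for the exponent of $\tmix$. One expects equality, but this would require sharp bounds on simultaneous approximation to logarithms of rationals, far beyond what \ref{it:baker} provides. For any given $M$, the quantity $\tau$ is easily computed from \eqref{eq:tau}. Our constants are not uniform in $f$, however, and we make no claim about small tables.

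Several questions remain open. For an individual rational source, we have not shown that $\trel$ has the order of $\tau$, because we cannot rule out that \eqref{eq:nonresonant} fails for the best $k$. If $\rho=0$, as for a uniform source, then $\tau$ has order $M^2$, and we only prove the lower bound on $\tmix$. The powers of $\log M$ are unlikely to be optimal. Most of them come from Proposition \ref{prop:variance}, which has to allow for exceptional gaps that can be divided exactly many times in a row. A version of that proposition averaged along trajectories should lead to sharper bounds.

\end{document}
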